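# Sharp limits of ℓ₁ decoding for Gaussian MAC and sparse regression at large payload

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Gaussian multiple-access channel with $\mu$ users per channel use, $M$ messages per user and per-user error $\epsilon$. Zadik, Polyanskiy and Thrampoulidis showed that, under maximum-likelihood decoding, the required energy hardly depends on $\mu$ at low density. We prove that, as $M\to\infty$, no codebook reproduces this effect if the decoder chooses among the positive coefficients of one $\ell_1$-penalized convex program with fixed loss and weights. For fixed $\epsilon<1/2$ and $\mu$ of order $(\ln M)^{-3/2}$, up to an explicit constant, the least codeword norm for such decoders is $b_{\rm Sh}+Q^{-1}(\epsilon)+o(1)$, where $b_{\rm Sh}$ is the Shannon limit. It is attained by time division with the ordinary LASSO.

At fixed spectral efficiency and $\epsilon=M^{-r}$, the same sum is a first-order lower bound for every design, both for this channel and for binary sparse regression. On an explicit range of parameters we construct a design and a convex loss that attain it.

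## I. Introduction

Two problems share the model $Y=X\beta+Z$. Here $X$ is an $n\times KM$ matrix whose columns have norm at most $b$, $Z$ is standard Gaussian noise, and $\beta$ is a binary vector with $K=\mu n$ ones. In the many-user multiple-access channel (MAC) of [2], $\beta$ has a single one in each of $K$ blocks of length $M$. In sparse regression its support is an arbitrary $K$-subset. The goal is to find all but a fraction $\epsilon$ of the ones with $b$ as small as possible.

Zadik, Polyanskiy and Thrampoulidis [1] bounded the performance of maximum-likelihood (ML) decoding in both problems. Their bound on $b$ stays almost constant until the density approaches the Shannon limit, so the decoder removes nearly all multi-user interference. They use time division (TDMA) and the LASSO on a Gaussian matrix as baselines. This leaves open whether their result can be strengthened by replacing ML with an $\ell_1$ program, given a better matrix or a better loss.

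We show that it cannot, and we compute the cost. Let

$$b_{\rm Sh}=\sqrt{(M^{2\mu}-1)/\mu}$$

be the norm at which the sum rate equals the sum capacity. For $\ell_1$ decoders, as defined in Sections II–IV, the least norm is

$$b_{\rm Sh}+Q^{-1}(\epsilon) \tag{1}$$

in the following two limits, both with $M\to\infty$ and with the matrix, loss and weights optimized.

- *Low density.* Let $\epsilon<1/2$ be fixed and $\mu(\ln M)^{3/2}/\sqrt2\to s\in(0,s_0(\epsilon)]$, where $s_0$ is explicit. Then (1) is exact for the MAC up to $o(1)$, and TDMA attains it (Theorem 5). For $\epsilon=10^{-3}$, the nearly constant part of the bound of [1] ends near $s=3.4$, while $s_0\approx297$.
- *Fixed spectral efficiency.* Let $\mu\ln M=\rho$ and $\epsilon=M^{-r}$. Then (1) is a lower bound in both problems, up to a factor $1+o(1)$. It is attained when $1+r\le(e^{2\rho}-1)/(2\rho)$ and $2\rho(1+r)<1$ (Theorem 6). For small $r$, ML needs only $(1+o(1))b_{\rm Sh}$.

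Sharp limits of the LASSO are known for Gaussian designs [5], [6]. Celentano and Montanari [7] extend such barriers to a large class of symmetric convex penalties, again for Gaussian designs. Lower bounds for deterministic designs, such as those of Bellec [8] and van de Geer [9], concern the prediction error. In variable selection without interference, thresholds that are sums of two square roots are familiar [10]. To our knowledge, no earlier converse for $\ell_1$ methods gives the sharp dependence on density over all designs. The obstacle is specific to $\ell_1$ programs: message passing with spatial coupling is efficient and does cancel most of the interference [3], [4].

The proofs start from a classical feature of the LASSO (see, e.g., [11]): moving $Y$ along a selected column changes only the coefficient of that column. It follows that a column which is selected reliably must be selected with a large coefficient. It also follows that all these coefficients can be subtracted from $Y$ at once, without changing the selected set. The messages are then still decodable from a weaker signal, to which we apply the capacity bound.

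*Notation:* We write $L=\ln M$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The standard Gaussian density and tail are $\phi$ and $Q$. We put $z_\epsilon=Q^{-1}(\epsilon)$ and, as in [1], $\gamma(\epsilon)=\phi(z_\epsilon)$. Entropy, differential entropy and binary entropy, all in nats, are $H$, $\mathsf h$ and $h$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We ignore the rounding in $K=\mu n$.

## II. Proof techniques: margins of ℓ₁ programs

Fix $X\in\mathbb R^{n\times p}$ with columns $X_i$, where $p=KM$. An *$\ell_1$ program* is the problem

$$\min_{\beta\in\mathbb R^p}\ J_y(\beta),\qquad J_y(\beta)=\ell(y-X\beta)+\sum_{i}\lambda_i|\beta_i|, \tag{2}$$

optionally with constraints $\beta_i\ge0$. The loss $\ell:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed and convex, and $\lambda_i\ge0$. Both may depend on $X$ in any way, but not on $y$. Examples are the weighted and square-root LASSO, basis pursuit denoising, the Dantzig selector and nonnegative least squares.

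Let $\hat\beta(y)$ be the lexicographically smallest minimizer of finite value, or $0$ if there is none. Some tie rule is needed, since every vector is a minimizer when $\ell=0$ and $\lambda=0$. The *selected set* is

$$A(y)=\{i:\hat\beta_i(y)>0\}.$$

For $X_i\ne0$, put $e_i=X_i/\|X_i\|$ and define the *margin*

$$m_i(y)=\sup\{t\in\mathbb R: i\in A(y-te_i)\},\qquad\sup\emptyset=-\infty.$$

For $X_i=0$, let $e_i$ be any unit vector and $m_i=-\infty$. In all cases $m_i(y+te_i)=m_i(y)+t$.

**Lemma 1 (Shifts).** *For every $\ell_1$ program and every $y$:*

*(a) If $\delta$ is supported on $A(y)$ and $\hat\beta_i(y)+\delta_i>0$ for all $i\in A(y)$, then $\hat\beta(y+X\delta)=\hat\beta(y)+\delta$.*

*(b) $|A(y)|\le n$.*

*(c) $i\in A(y)$ if and only if $m_i(y)>0$, and then $m_i(y)=\|X_i\|\hat\beta_i(y)$.*

*Proof.* (a) Assume $A(y)\neq\emptyset$ and write $\hat\beta=\hat\beta(y)$. For all small $v$,

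$$J_{y+X\delta}(\hat\beta+\delta+v)=J_y(\hat\beta+v)+\textstyle\sum_i\lambda_i\delta_i,$$

and the sign constraints on the two sides are equivalent. Order points first by objective value and then lexicographically. If some point precedes $\hat\beta+\delta$ for $J_{y+X\delta}$, then by convexity so do points arbitrarily close to $\hat\beta+\delta$. Translating by $-\delta$ contradicts the choice of $\hat\beta$.

(b) By (a), a small $\delta$ supported on $A(y)$ with $X\delta=0$ must vanish. So the selected columns are linearly independent.

(c) Suppose that $i\in A(y_0)$ for some $y_0\in y+\mathbb Re_i$, and let $c=\|X_i\|\hat\beta_i(y_0)$. By (a), $\|X_i\|\hat\beta_i(y_0+te_i)=c+t$ for all $t>-c$. If $i$ were also selected at some $t\le-c$, the same formula started there would give $c>-t\ge c$. So $i$ is selected exactly for $t>-c$, which proves the claim. If there is no such $y_0$, then $m_i(y)=-\infty$. ∎

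Our converses use only property (a) and its consequences. The next lemma counts the columns that narrowly fail to be selected.

**Lemma 2 (Near misses).** *Let $Y=X\beta+Z$, with $\beta$ independent of $Z\sim\mathcal N(0,I_n)$. For $\tau\ge0$,*

$$\mathbb E\,\#\{i:m_i(Y)>-\tau\}\le n\,e^{\tau\sqrt{2L}+\tau^2/2}+K.$$

*Proof.* Put $\zeta=\langle Z,e_i\rangle$. By Lemma 1(c) and a Gaussian change of measure,

$$\mathbb P[m_i(Y)>-\tau]=\mathbb P[i\in A(Y+\tau e_i)]=\mathbb E\big[1\{i\in A(Y)\}e^{\tau\zeta-\tau^2/2}\big].$$

Split the expectation at $\zeta=\sqrt{2L}+\tau$. It is at most $e^{\tau\sqrt{2L}+\tau^2/2}\,\mathbb P[i\in A(Y)]+Q(\sqrt{2L})$. Now sum over $i$, using Lemma 1(b) and $Q(\sqrt{2L})\le1/M$. ∎

We will shift each user by an amount that depends on all the messages. The following lemma controls the correlations this creates. Its proof is by decoupling and symmetrization, in the spirit of [13].

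**Lemma 3 (Cross terms).** *Let $v_1,\dots,v_K$ be independent bounded random vectors, not necessarily centered, and let $\Gamma=\sum_j\mathbb E\,v_jv_j^\top$. Then*

$$\mathbb E\max_{c\in[-1,1]^K}\sum_{i\ne j}c_ic_j\langle v_i,v_j\rangle\le4K\|\Gamma\|+16\sqrt K\,\|\Gamma\|_F .$$

*Proof.* Let $\varepsilon_i$ be independent random signs. For $I\subseteq[K]$ and a bounded set $\mathcal W$, Cauchy–Schwarz, symmetrization and the contraction principle [14, Ch. 4] give

$$\mathbb E\sup_{w\in\mathcal W}\sum_{i\in I}|\langle v_i,w\rangle|\le\sqrt K\sup_{w\in\mathcal W}\|\Gamma^{1/2}w\|+2\,\mathbb E\sup_{w\in\mathcal W}\Big\langle\sum_{i\in I}\varepsilon_iv_i,w\Big\rangle. \tag{3}$$

The sum over $i\ne j$ equals four times the average, over $I\subseteq[K]$, of the sum over $i\in I$, $j\notin I$. Fix $I$, condition on $(v_j)_{j\notin I}$, and apply (3) with $\mathcal W=\{\sum_{j\notin I}c_jv_j:|c_j|\le1\}$. The last term of (3) has expectation

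$$2\sum_{j\notin I}\mathbb E\Big|\Big\langle\sum_{i\in I}\varepsilon_iv_i,v_j\Big\rangle\Big|\le2\sqrt K\|\Gamma\|_F.$$

For the other term, note that

$$\sup_{w\in\mathcal W}\|\Gamma^{1/2}w\|=\sup_{\|z\|\le1}\sum_{j\notin I}|\langle v_j,\Gamma^{1/2}z\rangle|.$$

By a second use of (3), this has expectation at most $\sqrt K\|\Gamma\|+2\|\Gamma\|_F$. Adding the terms gives the lemma. ∎

## III. Multiple-access channel

### A. Problem formulation

The columns of $X$ are divided into $K=\mu n$ blocks of size $M$, and $\|X_i\|\le b$. User $j$ draws $W_j$ uniformly from block $j$, independently of the others. The receiver sees

$$Y=\sum_{j=1}^KX_{W_j}+Z,\qquad Z\sim\mathcal N(0,I_n).$$

An *$\ell_1$ decoder* solves an $\ell_1$ program and outputs, for each user, either an element of $A(Y)$ or an erasure. This last step is unrestricted: it may threshold, refit, or run ML on $A(Y)$. Erasures count as errors, and we require $\frac1K\sum_j\mathbb P[\hat W_j\ne W_j]\le\epsilon$. In particular,

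$$\frac1K\sum_j\mathbb P[W_j\notin A(Y)]\le\epsilon. \tag{4}$$

Let $b_{\rm MAC}(M,\mu,\epsilon)$ be the infimum of feasible $b$ over all matrices and all $\ell_1$ decoders, in the limit $n\to\infty$. Our lower bounds hold for the lower limit and our upper bounds for the upper limit. The energy-per-bit is $b^2/(2\log_2M)$.

Put $U_j=e_{W_j}$, $\xi_j=\langle Z,U_j\rangle$ and $\nu_j=m_{W_j}(Y-\xi_jU_j)$. Given $W=(W_1,\dots,W_K)$, the variable $\xi_j$ is standard Gaussian and independent of $Z-\xi_jU_j$. Hence

$$m_{W_j}(Y)=\xi_j+\nu_j,\qquad\xi_j\sim\mathcal N(0,1)\text{ independent of }(W,\nu_j). \tag{5}$$

By Lemma 1(c), condition (4) becomes

$$\frac1K\sum_j\mathbb E\,Q(\nu_j)\le\epsilon. \tag{6}$$

### B. A converse at every blocklength

**Theorem 4 (Finite-length bound).** *Suppose that a matrix with column norms at most $b$ and an $\ell_1$ program satisfy (4). Then for every $t\in[0,b]$,*

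$$\big(1-Q(z_\epsilon-t)\big)\ln M-\ln(2+2/\mu)\le\frac1{2\mu}\ln\big(1+\mu(b-t)^2\big). \tag{7}$$

*Proof.* Let $T=\{j:m_{W_j}(Y)>t\}$. The map $u\mapsto Q(Q^{-1}(u)-t)$ is increasing and concave. So (5) and (6) give $\mathbb E|T^c|\le K\,Q(z_\epsilon-t)$.

Consider the output of the attenuated channel,

$$Y'=(1-t/b)\sum_jX_{W_j}+Z.$$

From $(Y',T,W_{T^c})$ one can compute $Y-(t/b)\sum_{j\in T}X_{W_j}$. For $j\in T$, Lemma 1(c) gives $\hat\beta_{W_j}(Y)>t/b$. By Lemma 1(a), the selected set of the computed vector is therefore $A(Y)$.

This set contains $W_j$ for all $j\in T$ and has at most $n$ elements. By concavity of the logarithm, at most $K\ln(1+1/\mu)$ nats identify $W_T$ within it. Thus

$$H(W\mid Y')\le K\ln2+K\,Q(z_\epsilon-t)L+K\ln(1+1/\mu).$$

The users are independent, so $I(W;Y')\le\frac n2\ln(1+\mu(b-t)^2)$. These two quantities add up to $KL$. ∎

### C. The exact limit at low density

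In Theorem 4, each user with a small margin costs a full $L$ nats. For fixed $\epsilon$ this is too wasteful, so we now shift each user by its own margin.

For $\epsilon<1/2$, consider the function

$$u\mapsto Q(z_\epsilon-u)-\epsilon-\gamma(\epsilon)u.$$

It vanishes together with its derivative at $0$. It is strictly convex for $u<z_\epsilon$, concave afterwards, and tends to $-\infty$ as $u\to\infty$. So it has a unique positive root $s_0=s_0(\epsilon)$, and it is nonnegative on $(-\infty,s_0]$.

**Theorem 5 (Limit-MAC).** *Fix $\epsilon\in(0,1/2)$ and $0<s\le s_0(\epsilon)$. If $M\to\infty$ and $\mu L^{3/2}/\sqrt2\to s$, then*

$$b_{\rm MAC}(M,\mu,\epsilon)=\sqrt{2\ln M}+s+Q^{-1}(\epsilon)+o(1).$$

*The lower bound needs only (4) and is uniform in $n$. The upper bound is attained by TDMA with the ordinary LASSO.*

In this regime $b_{\rm Sh}=\sqrt{2L}+s+o(1)$, so the right side is (1).

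*Proof of the lower bound.* Suppose that (4) holds along a sequence $M\to\infty$ with $b=\sqrt{2L}+x$, where $x<z_\epsilon+s$ is fixed. Write $\gamma=\gamma(\epsilon)$, and fix a large integer $C\ge\max(2,z_\epsilon+\epsilon/\gamma)$. Implied constants depend only on $\epsilon,s,x,C$.

*Step 1: selecting users.* Let $\chi_j$ be the indicator of the event $\mathbb P[\nu_j\ge z_\epsilon-s_0\mid W_j]\ge1/C$. It is a function of $W_j$. Define

$$T=\{j:\chi_j=1,\ \nu_j\ge z_\epsilon-s_0,\ |\xi_j|\le C\},\qquad\alpha=\mathbb E|T|/K.$$

By (5),

$$\mathbb P[j\in T\mid W_j]\ge\frac{\chi_j}{2C},\qquad\mathbb E[\xi_j1\{j\in T\}\mid W]=0. \tag{8}$$

Put $\bar\nu_j=\min(\nu_j,C)$. We bound $Q(\nu_j)$ from below in three cases.

- If $j\in T$, then $Q(\nu_j)\ge\epsilon+\gamma(z_\epsilon-\bar\nu_j)$. This follows from the definition of $s_0$ when $\nu_j\le C$. Otherwise the right side is nonpositive.
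- If $\nu_j<z_\epsilon-s_0$, then $Q(\nu_j)\ge\epsilon+\gamma s_0$.
- The remaining case has probability at most $1/C+2Q(C)\le2/C$. There we use $Q(\nu_j)\ge\epsilon+\gamma s_0-1$.

Inserting these bounds into (6) gives

$$\frac1K\mathbb E\sum_{j\in T}\bar\nu_j\ge\alpha z_\epsilon+(1-\alpha)s_0-\frac2{\gamma C}.$$

For $j\in T$, let $q_j$ be the largest multiple of $1/C$ strictly below $\xi_j+\bar\nu_j$. Then $q_j<m_{W_j}(Y)$ and $q_j=O(1)$. By (8),

$$\frac1K\mathbb E\sum_{j\in T}q_j\ge\alpha z_\epsilon+(1-\alpha)s_0-\frac{1+2/\gamma}{C}. \tag{9}$$

The rest of the proof bounds the same sum from above. Let $q=(T,(q_j)_{j\in T})$, so that $H(q)=O(K)$. Give the receiver the side information $\Omega=(q,W_{T^c})$. Then

$$H(W\mid\Omega)\ge\alpha KL-O(K). \tag{10}$$

Put $t_j=(q_j)_+$ and $Y^\circ=Y-\sum_{j\in T}t_jU_j$.

*Step 2: the shifted output nearly determines the messages.* By Lemma 1, $A(Y^\circ)=A(Y)$, and this set contains $W_j$ whenever $q_j\ge0$. Given $(Y^\circ,\Omega)$, these messages cost at most $K\ln(1+1/\mu)=O(K\ln L)$ nats. Once they are known, so is $Y$.

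Let $N_j(\tau)$ be the number of columns $i$ in block $j$ with $m_i(Y)>-\tau$. If $q_j=-\tau<0$, then $W_j$ is one of these columns, and identifying it costs at most

$$\ln N_j(\tau)\le\tau\sqrt{2L}+\ln\big(1+e^{-\tau\sqrt{2L}}N_j(\tau)\big).$$

Sum the last term over all $j$ and over the $O(1)$ possible values of $\tau$. By Jensen's inequality and Lemma 2, the expectation of this sum is $O(K\ln L)$. Hence

$$H(W\mid Y^\circ,\Omega)\le b\,\mathbb E\sum_{j\in T}(q_j)_-+O(K\ln L). \tag{11}$$

*Step 3: the shifted output carries limited information.* Put $c_j=\|X_{W_j}\|-t_j$ and $V=\sum_{j\in T}c_jU_j$. For large $M$ we have $|c_j|\le b-t_j$.

Given $\Omega$, the vector $Y^\circ$ is a translate of $Z+V$. Given $(W,q)$, it is a translate of $Z$, and $\mathsf h(Z\mid W,q)\ge\mathsf h(Z)-H(q)$. Therefore

$$I(W;Y^\circ\mid\Omega)\le\mathsf h(Z+V)-\mathsf h(Z)+O(K).$$

Define

$$\Sigma=b^2\,\mathbb E\sum_{j\in T}U_jU_j^\top,\qquad B=(I+\Sigma)^{-1},\qquad D=\operatorname{tr}\Sigma-\ln\det(I+\Sigma).$$

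Then $\operatorname{tr}\Sigma=\alpha Kb^2$. Since $u-\ln(1+u)\ge u^2/(2+2u)$ for $u\ge0$,

$$\|I-B\|_F^2\le\operatorname{tr}\Sigma(I-B)\le2D. \tag{12}$$

By (8), the matrix $\tilde\Sigma=b^2\sum_j\mathbb E\,\chi_jU_jU_j^\top$ satisfies $\tilde\Sigma\preceq2C\Sigma$. Comparing the law of $Z+V$ with $\mathcal N(0,I+\Sigma)$ gives

$$\mathsf h(Z+V)-\mathsf h(Z)\le\tfrac12(\alpha Kb^2-D)+\tfrac12\big(\mathbb E(Z+V)^\top B(Z+V)-n\big).$$

We expand the quadratic form into four parts.

*Noise.* We have $\mathbb E\,Z^\top BZ=\operatorname{tr}B=n-\operatorname{tr}B\Sigma$.

*Diagonal terms.* Use $c_j^2\le b^2-2bt_j+O(1)$, and write $U_j^\top BU_j=1-U_j^\top(I-B)U_j$ in the term containing $t_j$. By (12),

$$\mathbb E\sum_{j\in T}c_j^2U_j^\top BU_j\le\operatorname{tr}B\Sigma-2b\,\mathbb E\sum_{j\in T}t_j+O(K+D/b).$$

*Noise against signal.* Write $\langle Z,BU_j\rangle=\xi_j-\langle Z,(I-B)U_j\rangle$. By (8), $\mathbb E\sum_{j\in T}c_j\xi_j=O(K)$. The remainder has absolute value at most

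$$b\sum_j\mathbb E\,\chi_j|\langle Z,(I-B)U_j\rangle|\le\sqrt{K\operatorname{tr}\tilde\Sigma(I-B)^2}=O(\sqrt{KD}).$$

*Distinct users.* Apply Lemma 3 to the independent vectors $v_j=b\chi_jB^{1/2}U_j$, with coefficients $1\{j\in T\}c_j/b$. Here $\Gamma=B^{1/2}\tilde\Sigma B^{1/2}\preceq2C(I-B)$. By (12), these terms contribute at most $O(K+\sqrt{KD})$.

Since $\sqrt{KD}\le K\sqrt b+D/\sqrt b$, all error terms are $o(Kb)+o(D)$. Put $\bar\lambda=\alpha\mu b^2$, which tends to zero. Jensen's inequality and $\mu b^3/4\to s$ give

$$\frac D2\ge\frac n2\big(\bar\lambda-\ln(1+\bar\lambda)\big)=(1+o(1))\,\alpha^2sKb.$$

Collecting terms,

$$I(W;Y^\circ\mid\Omega)\le\tfrac12\alpha Kb^2-\alpha^2sKb-b\,\mathbb E\sum_{j\in T}(q_j)_++o(Kb). \tag{13}$$

*Step 4: conclusion.* Combine (10), (11) and (13), and use $b^2/2-L=xb+O(1)$. This gives

$$\frac1K\mathbb E\sum_{j\in T}q_j\le\alpha x-\alpha^2s+o(1).$$

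Together with (9) and $s_0\ge s$, it follows that

$$\alpha(z_\epsilon+s-x)+s(1-\alpha)^2\le\frac{1+2/\gamma}C+o(1).$$

The left side has a positive minimum over $\alpha\in[0,1]$ that does not depend on $C$. For large $C$ this is a contradiction. ∎

*Proof of the upper bound.* Fix $\delta>0$, and put $a=\sqrt{2L}+s+\delta$ and $b=a+z_\epsilon+\delta$. Give each user $N=\lfloor1/\mu\rfloor$ rows of its own. Draw its codewords independently and uniformly from the sphere of radius $b$. The LASSO objective $\frac12\|y-X\beta\|^2+ab\|\beta\|_1$ then splits over users.

Consider one user, with codeword $bU$ and noise $\xi U+Z_\perp$, where $Z_\perp\perp U$. Suppose that $b+\xi>a$. Placing the coefficient $(b+\xi-a)/b$ on the true column leaves the residual $R=aU+Z_\perp$. By the optimality conditions, this is the unique solution if $|\langle e_i,R\rangle|<a$ for every other column.

A uniform unit vector $e\in\mathbb R^N$ satisfies $\mathbb P[e_1^2\ge u]\le(1-u)^{(N-1)/2}$. With probability $1-o(1)$ we have $\|Z_\perp\|^2\le N+N^{3/5}$. On this event, some other column violates the condition with probability at most

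$$M\Big(1+\frac{a^2}{\|Z_\perp\|^2}\Big)^{-\frac{N-1}2}\le\exp\Big(L-\frac{a^2}2+\frac{a^4}{4N}+o(\sqrt L)\Big)=e^{-(\delta-o(1))\sqrt{2L}}.$$

The error probability is therefore at most $Q(z_\epsilon+\delta)+o(1)<\epsilon$. Fix a codebook that does as well as the average, use it for all users, and let $\delta\to0$. ∎

### D. Discussion

*a) Comparison with ML.* Take $\lambda=1/2$ in [1, Theorem 3]. That theorem then shows that ML succeeds if

$$\theta L+h(\theta)+b\gamma(\theta)<\frac1{2\mu}\ln(1+\mu\theta b^2)\quad\text{for all }\theta\in[\epsilon,1]. \tag{14}$$

In the regime of Theorem 5, ML therefore needs at most

$$\sqrt{2L}+\max_{\epsilon\le\theta\le1}\Big\{\frac{\gamma(\theta)}\theta+s\theta\Big\}+o(1).$$

For $\epsilon=10^{-3}$ and $s\le3.3$, the maximum is numerically $3.37+0.001s$. The best $\ell_1$ decoder needs $3.09+s$. On this range, the cost of added density is a thousand times larger for $\ell_1$ decoders than in the bound of [1].

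*b) The range of $s$.* Some restriction on $s$ is necessary. If $s>(1-\epsilon)/\gamma(\epsilon)$, then TDMA itself is improved by silencing a small fraction of the users. For small $\epsilon$, this value almost equals $s_0(\epsilon)$.

*Remark 1 (Convex-hull relaxation).* The direct relaxation of ML minimizes $\|Y-X\beta\|$ over $\beta\ge0$ with all block sums equal to $1$. Our asymptotic converses cover a perturbed version, with block sums $(1+\sigma g_j)_+$, where the $g_j$ are independent standard Gaussians and $\sigma=L^{-1/8}$.

To see this, append one row per user, equal to $1/\sigma$ on its block, and regard $g_j$ as the noise in that row. The proof of Lemma 1 applies to the enlarged system. The extra rows change $b$ by $o(1)$ and $\mu$ by a factor $1+o(1)$. We do not treat $\sigma=0$.

## IV. Sparse linear regression

Now let $Y=\sum_{i\in S}X_i+Z$, where $S$ is a uniform $K$-subset of the $p=KM$ columns. An $\ell_1$ decoder outputs $\hat S\subseteq A(Y)$ with $|\hat S|\le K$, and we require $\mathbb E|S\setminus\hat S|\le\epsilon K$. When $|\hat S|=K$, this is the false-discovery criterion of [1]. Define $b_{\rm Reg}(M,\mu,\epsilon)$ in the same way as $b_{\rm MAC}$.

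A uniform $K$-subset can be drawn by partitioning the columns at random into $K$ blocks of size $M$ and choosing one column from each. So a regression scheme satisfies (4) for at least one partition. Theorem 4 and the lower bound of Theorem 5 therefore hold for regression too.

### A. Result

Put $\kappa_\rho=\sqrt{(e^{2\rho}-1)/(2\rho)}$. When $\mu=\rho/L$, we have $b_{\rm Sh}=\kappa_\rho\sqrt{2L}$.

**Theorem 6 (Limit at fixed spectral efficiency).** *Fix $\rho,r>0$, and let $\mu=\rho/L$ and $\epsilon=M^{-r}$. Let $b^*$ denote either $b_{\rm MAC}$ or $b_{\rm Reg}$. Then*

$$\liminf_{M\to\infty}\frac{b^*}{\sqrt{2\ln M}}\ge\kappa_\rho+\sqrt r.$$

*If $1+r\le\kappa_\rho^2$ and $2\rho(1+r)<1$, then the limit exists and equals $\kappa_\rho+\sqrt r$.*

*Proof of the lower bound.* Let $t=z_\epsilon-Q^{-1}(1/L)=(1+o(1))\sqrt{2rL}$. If $b<t$, then (7) evaluated at $b$ fails for large $M$. So $t\le b$, and (7) gives $\mu(b-t)^2\ge e^{2\rho}-1-o(1)$. ∎

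*Proof of the upper bound.* The loss will be a maximum over candidate supports. Each piece is the ML metric, corrected so that its gradient is the dual certificate of Fuchs [12].

Choose $\kappa>\kappa_\rho$ and $r_1>r$, arbitrarily close to $\kappa_\rho$ and $r$, and $\delta\in(0,1)$, such that

$$(1-\delta)^2\min\{\kappa^2,1/(2\rho)\}>1+r_1. \tag{15}$$

Put

$$a=\kappa\sqrt{2L},\quad b=a+\sqrt{2r_1L},\quad\eta=\delta^2/2,\quad k=\lceil L^{3/2}\rceil,\quad d=\lfloor k/\mu\rfloor.$$

The design is block diagonal, with $\lfloor K/k\rfloor$ cells of size $d\times kM$. Leftover columns are zero, and their effect vanishes as $n\to\infty$. Until Step 5 we work in one cell. Its matrix is $X=bG$, where $G$ has independent columns $g_i\sim\mathcal N(0,I_d/d)$, and its active set is $S$. Call an event *rare* if its probability is at most $M^{-r_1+o(1)}$.

*Step 1: the loss.* For a set $T$ of at most $d$ columns, define

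$$R_T=G_T^\top G_T,\quad\sigma_T=G_T\mathbf 1,\quad\omega_T=R_T^{-1}\mathbf 1,\quad u_T=G_T\omega_T,\quad w_T=u_T-\sigma_T.$$

Then $\langle g_i,u_T\rangle=1$ for $i\in T$. Call $T$ *admissible* if

1. $\big||T|-k\big|\le kL^{-1/8}$;
2. $\|R_T-I\|\le L^{-2/5}$;
3. every entry of $\omega_T$ is at least $\delta$;
4. $|\langle g_i,u_T\rangle|<1$ for all $i\notin T$.

Conditions 1 and 2 imply

$$\|w_T\|^2=O(kL^{-4/5}),\qquad\langle g_i,w_T\rangle=\omega_{T,i}-1+o(1)\quad(i\in T). \tag{16}$$

For the second claim, note that $G_T^\top w_T-(\omega_T-\mathbf 1)=-R_T^{-1}(I-R_T)^2\mathbf 1$, which has norm $O(L^{-1/20})$.

Let $\ell=\max_T\ell_T$ over admissible $T$, or $\ell=0$ if there is none, where

$$\ell_T(v)=\langle\sigma_T,v\rangle-\frac a2\|\sigma_T\|^2-\Big(\frac12-\eta\Big)a|T|+\langle w_T,v-a\sigma_T\rangle+\frac1M\|G_T^\top(v-a\sigma_T)\|.$$

This function is convex. The program is $J(\beta)=\ell(Y-X\beta)+b\|\beta\|_1$.

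*Step 2: the intended solution.* Let $Z_\perp$ be the component of $Z$ orthogonal to the columns of $G_S$. Define $\beta^*$, supported on $S$, by

$$\beta_S^*=(1-a/b)\mathbf 1+b^{-1}R_S^{-1}G_S^\top Z.$$

Its residual is $v^*=a\sigma_S+Z_\perp$. We claim that, outside a rare event,

$$S\text{ is admissible},\quad\beta_S^*>0,\quad\|Z_\perp\|^2=(1+o(1))d,\quad\max_{i\notin S}\langle g_i,Z_\perp\rangle\le(1-\delta)a. \tag{17}$$

Condition 1, condition 2 and the bound $|\|Z_\perp\|^2/d-1|\le L^{-1/2}$ fail with probability smaller than any power of $1/M$. This follows from the hypergeometric Chernoff bound, the chi-square tail bound, and the fact that the singular values of $G_S$ lie within $2\sqrt{|S|/d}$ of $1$ with probability at least $1-2e^{-|S|/2}$ [15].

By (16), $\omega_{S,i}=1-\langle g_i,\sigma_{S\setminus i}\rangle+o(1)$. This inner product, and those in condition 4, are conditionally Gaussian with variance $(\rho+o(1))/L$. The variables $\langle g_i,Z_\perp\rangle$, $i\notin S$, are conditionally Gaussian with variance $1+o(1)$. A union bound over $kM$ columns and (15) show that violations are rare. Finally, given $G_S$, each $b\beta_i^*$ is Gaussian with mean $\sqrt{2r_1L}$ and variance $1+o(1)$. This proves (17).

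Suppose in addition that $\ell(v^*)=\ell_S(v^*)$. Using $\ell\ge\ell_S$, we get for every $\beta$

$$J(\beta)-J(\beta^*)\ge b\sum_{i\notin S}\big(1-|\langle g_i,u_S\rangle|\big)|\beta_i|+\frac bM\|G_S^\top G(\beta-\beta^*)\|.$$

The right side vanishes only at $\beta^*$. So $\beta^*$ is the unique minimizer, and the selected set is $S$.

It remains to show that, outside a rare event, $\Delta_T=\ell_T(v^*)-\ell_S(v^*)<0$ for all admissible $T\ne S$. Put

$$x=\sigma_{S\setminus T},\quad x'=\sigma_{T\setminus S},\quad j=|S\setminus T|,\quad f=|T\setminus S|.$$

Under (17), we have $\|v^*-a\sigma_T\|=O(a\sqrt k)$, and

$$\Delta_T=\frac{\|Z_\perp\|^2-\|Z_\perp+a(x-x')\|^2}{2a}-\Big(\frac12-\eta\Big)a(f-j)+\langle w_T,Z_\perp+a(x-x')\rangle+o(1). \tag{18}$$

*Step 3: nearby supports, $j+f\le\eta^2k/4$.* We first show that, outside a rare event, all such admissible $T$ satisfy

$$\|x-x'\|^2\ge(1-\eta)(j+f),\qquad\langle w_T,x\rangle\le\eta(j+f)/4. \tag{19}$$

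There are at most $(kM)^{j+f}$ sets with a given value of $j+f$. For each, the first inequality fails with probability at most $e^{-\eta^2d/4}\le M^{-\eta^2k/2}$. For the second, condition on a matrix $G_T$ satisfying conditions 1 and 2. It is independent of $x$, so $\langle w_T,x\rangle$ is Gaussian with variance $O(jL^{-9/5})$, by (16). The failure probability is at most $\exp(-c(j+f)L^{9/5})$ for some $c>0$. The union bound proves (19).

Since $Z_\perp$ is orthogonal to the columns in $S$, the terms of (18) involving $Z_\perp$ add up to

$$\langle u_T,Z_\perp\rangle\le(1-\delta)a\sum_{i\in T\setminus S}\omega_{T,i}.$$

By (16), $-\langle w_T,x'\rangle=f-\sum_{i\in T\setminus S}\omega_{T,i}+o(f)$. Using (19) and $\delta\omega_{T,i}\ge2\eta$, we obtain

$$\frac{\Delta_T}a\le(1-2\eta)f-\frac{1-\eta}2(j+f)-\Big(\frac12-\eta\Big)(f-j)+\Big(\frac\eta4+o(1)\Big)(j+f).$$

The right side equals $-(\eta/4-o(1))(j+f)$, which is negative.

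*Step 4: distant supports, $j+f>\eta^2k/4$.* By condition 1, $j=f+o(k)$ and $\eta^2k/9\le f\le(1+o(1))k$. Cauchy–Schwarz and (16) show that

$$a\Delta_T=\Lambda_T+o(kL),\qquad\Lambda_T=\tfrac12\big(\|Z_\perp\|^2-\|Z_\perp+ax-ax'\|^2\big).$$

We use a Chernoff bound as in [1, Lemma 1]. Given $(S,G_S,Z)$, the vector $x'$ is $\mathcal N(0,fI_d/d)$. With $F=a^2f/d$,

$$\mathbb E[e^{\Lambda_T}\mid S,G_S,Z]=(1+F)^{-d/2}\exp\frac{F\|Z_\perp\|^2-a^2\|x\|^2}{2(1+F)}.$$

The last exponent is $o(kL)$, because $\|x\|^2=(1+o(1))j$. By concavity of the logarithm,

$$\frac d2\ln(1+F)\ge(1+c')fL-o(kL),\qquad1+c'=\frac{\ln(1+2\rho\kappa^2)}{2\rho}>1.$$

For each $f$ there are at most $2^{|S|}(kM)^f=e^{fL+o(kL)}$ sets $T$. By Markov's inequality, all of them satisfy $\Lambda_T\le-c'fL/2$, except with probability $e^{-c'fL/2+o(kL)}$. Summing over $f$ shows that $\Delta_T<0$ outside a rare event.

*Step 5: assembling the cells.* We have shown that a cell rarely fails to select exactly $S$. Also, $\max_i\|g_i\|\le1+L^{-1/4}$ with probability $1-o(1)$. By Markov's inequality we can fix a $G$ with both properties.

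For this $G$ some set is admissible. The estimate of Step 2, applied with that set, shows that $J$ is coercive for every $Y$. Thus the sum of the programs over all cells has a lexicographically smallest minimizer, which is found cell by cell.

Discard the selection of any cell that selects more than $2k$ columns. The expected numbers of missed and of false columns are then both at most $KM^{-r_1+o(1)}$. For regression, trim the output to at most $K$ columns, which removes no more columns than there are false ones. For the MAC, fix a partition into blocks that does as well as the average, and let each user's estimate be its selected column when that is unique.

In both cases the error is below $M^{-r}$ for large $M$. Letting $\kappa\to\kappa_\rho$ and $r_1\to r$ completes the proof. ∎

### B. Comparison to maximum likelihood, and what remains open

Apply (14) in the regime of Theorem 6, using $h(\theta)\le\theta\ln(e/\theta)$ and $\gamma(\theta)\le\theta\sqrt{2\ln(1/\theta)}$. It shows that ML decoding of the MAC needs at most

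$$\big(\max\{\kappa_\rho,\ \sqrt r+\sqrt{1+2r}\}+o(1)\big)\sqrt{2L}.$$

For regression, [1, Theorem 4] adds at most $\theta\ln(e/\theta)$ to the left side of (14). This gives the same expression with $1+3r$ in place of $1+2r$.

Thus ML pays the larger of a density term and a reliability term, whereas $\ell_1$ decoders pay the sum $\kappa_\rho+\sqrt r$. If $\kappa_\rho^2>1+3r$, then in both problems every $\ell_1$ decoder, on every design, needs more energy than ML by a constant factor. For the MAC with $\kappa_\rho=\sqrt r+\sqrt{1+2r}$, the guaranteed gap tends to 3 dB as $r$ grows.

Several questions remain. The loss in Theorem 6 is a maximum over supports and serves only to show sharpness; we do not know whether the squared loss can attain the same limit. For regression at low density, and for both problems outside the stated range of $(\rho,r)$, we have only the lower bounds. Finally, Lemma 1 need not hold for strictly convex penalties, box constraints or weights chosen from the data, and our results make no claim about those decoders.
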